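# Sparse Bayesian Deep Networks: Adaptive Posterior Contraction in the Supremum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Posteriors over sparse deep ReLU networks are known to contract at nearly minimax rates in losses that average over the input space. Whether a network posterior with all weights learned can do the same in the supremum norm has remained open. We show that it can. We multiply a spike-and-slab prior on all the weights by one explicit factor, which discourages local oscillation and depends on neither the data nor the unknown smoothness. The ordinary posterior then contracts in the supremum norm at the rate $(\log^3 n/n)^{\beta/(2\beta+d)}$, within a factor $\log n$ of the minimax rate. It also adapts to the local smoothness at all points simultaneously. Without the factor, the tempered posterior is still nearly minimax in local mean square around every point, but it can be inconsistent in the supremum norm for every regression function. The proofs rest on repairing a network inside a small box by appending $O(\log n)$ units.

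## 1 Introduction

Deep neural networks are now a standard tool for regression, and sparse Bayesian networks have a well-developed convergence theory. There is, however, a mismatch between this theory and the use of the networks: *a prediction is made at one input, whereas the guarantees concern an average over all inputs.* A network with small average error can be badly wrong on a small region. Even if the posterior draws were known to be $\beta$-Hölder, an $L^2$ error $\epsilon$ in dimension $d$ would give only a uniform error of order $\epsilon^{2\beta/(2\beta+d)}$. This is polynomially worse than the minimax uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ of Stone (1982).

Two lines of work bear on this problem. The first concerns network posteriors. Polson and Ročková (2018) proved nearly minimax contraction in empirical $L^2$ for spike-and-slab priors, building on Schmidt-Hieber (2020). Later results cover variational, heavy-tailed and sieve-free constructions (Chérief-Abdellatif, 2020; Castillo and Egels, 2025; Nguyen et al., 2026). Wang and Ročková (2020) treated smooth linear and quadratic functionals. To our knowledge, no uniform rate has been obtained in this line. On the frequentist side, Imaizumi (2023) obtained uniform rates by adversarially training a network on the output of a preliminary estimator, which must itself be uniformly accurate.

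The second line concerns uniform contraction for other priors, such as wavelet series and trees (Giné and Nickl, 2011; Castillo, 2014; Hoffmann et al., 2015; Castillo and Ročková, 2021; Ročková and Rousseau, 2024). The sharp results use parameters that each act on a known small region. They can be imitated by freezing the hidden layers of a network so that it reproduces a basis. They do not apply when the hidden layers are learned, because any weight can then affect any region.

In this paper we localize the posterior without localizing its parameters. We make two contributions:

- We prove adaptive, nearly minimax contraction in the supremum norm for a general class of sparse priors on ReLU networks with skip connections, tilted by an oscillation penalty. All weights and the architecture are learned, and the likelihood is not tempered.
- We study the same priors without the tilt. The tempered posterior remains spatially adaptive in local mean square, while uniform consistency can fail.

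Section 2 states the main results. Section 3 presents the patching argument behind them. Section 4 gives the example of failure, and Section 5 concludes. All proofs are in the appendix.

## 2 Local Theory for Sparse Bayesian Networks

### 2.1 Model and prior

Let $\Omega=[0,1]^d$, and let $D_n=(X_i,Y_i)_{i\le n}$ be i.i.d. with
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1)\text{ independent of }X_i .$$
Expectation over the data is denoted by $E^*$. We write $|x|$ for the maximum norm of a vector, $|S|$ for the volume of a set, $\|f\|_S=\sup_S|f|$, and $\|f\|_\infty=\|f\|_\Omega$. The window of radius $h$ at $x$ is $U(x,h)=\{y\in\Omega:|y-x|\le h\}$.

Fix an integer $m\ge1$ and a number $\beta_0\in(0,m]$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, and put
$$\omega(f,S)=\inf_{P\in\mathcal P}\|f-P\|_S .$$

A network with $N$ units has parameters $\theta=(N,(w_j,a_j)_{j\le N})$, where $w_j\in\mathbb R^{d+j+1}$ and $a_j\in\mathbb R$. Starting from $F_0=0$, it computes
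$$u_j=\big\langle w_j,(1,x,F_{j-1},u_1,\dots,u_{j-1})\big\rangle_+,\qquad F_j=F_{j-1}+a_ju_j,\qquad f_\theta=F_N .$$
This is a feedforward ReLU network with skip connections and a running output. Its depth and width are determined by its nonzero weights.

Under the base prior $\pi$, the number of units satisfies $\pi(N=k)=2^{-k}$ for $k\ge1$. Given $N$, the scalar parameters are independent with laws $(1-\lambda)\delta_0+\lambda q$. The inclusion probability $\lambda$ may depend on $n$ and on the position of the parameter, but not on $N$. The slab density $q$ may depend on $n$. For constants $A,R\ge1$, we assume the following.

- **A.1** The density of $X_i$ lies between $1/A$ and $A$ on $\Omega$.
- **A.2** The function $f_0$ is measurable and $\|f_0\|_\infty\le R$.
- **A.3** The inclusion probabilities of unit $j$ lie in $[(nj)^{-A},1/2]$ and sum to at most $A$. Moreover, $q\ge n^{-A}$ on $[-1,1]$.

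Uniform, Gaussian and Cauchy slabs are all allowed.

**Definition 2.1.** For $\beta\in[\beta_0,m]$, we call $f_0$ *$\beta$-smooth at $x$* if some $P_x\in\mathcal P$ satisfies $|f_0(y)-P_x(y)|\le R|y-x|^\beta$ for all $y\in\Omega$.

By Taylor's theorem, the members of a $\beta$-Hölder ball are $\beta$-smooth at every point, for a suitable $R$.

**The tilt.** Put $\kappa=\log^2n$ and $h_0=(\kappa/n)^{1/d}$. For continuous $f$, define
$$h_f(y)=h_0\vee\sup\big\{s\in[0,1]:\ n s^d\,\omega(f,U(y,s))^2\le\kappa\big\},\qquad \Psi(f)=\kappa\int_\Omega h_f(y)^{-d}\,dy. \tag{1}$$
The function $h_f$ is a version of the ideal local bandwidth of Lepski et al. (1997), evaluated at $f$. The integral in (1) is roughly the number of polynomial pieces needed to describe $f$ to statistical accuracy.

For fixed $\alpha\in(0,1]$ and $\rho\ge0$, consider
$$\Pi_{\alpha,\rho}(d\theta\mid D_n)\ \propto\ \exp\Big\{-\frac\alpha2\sum_{i=1}^n(Y_i-f_\theta(X_i))^2\Big\}\; e^{-\rho\Psi(f_\theta)}\,\mathbf 1\{\|f_\theta\|_\infty\le n\}\,\pi(d\theta). \tag{2}$$
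When $\alpha=1$, this is the ordinary posterior for a prior that involves neither the data nor $\beta$ nor $R$.

Throughout, $c$ and $C$ are positive constants that depend only on $(d,m,\beta_0,A,R,\alpha,\rho)$. The sample size is assumed to exceed a threshold that depends on the same quantities.

### 2.2 Contraction in the supremum norm

**Theorem 2.1.** *Assume A.1–A.3, and let $\alpha=1$ and $\rho>0$. Outside a set of networks whose expected posterior mass is at most $Cn^{-2}$,*
$$|f_\theta(x)-f_0(x)|\le C\Big(\frac{\log^3n}{n}\Big)^{\beta/(2\beta+d)}$$
*simultaneously for all $x\in\Omega$ and all $\beta\in[\beta_0,m]$ such that $f_0$ is $\beta$-smooth at $x$.*

The bound holds up to the boundary of $\Omega$. Roughness of $f_0$ in one region does not slow the rate in another.

**Corollary 2.1.** *Suppose in addition that $f_0$ is $\beta$-smooth at every point. Let $r_n=(\log^3n/n)^{\beta/(2\beta+d)}$, and let $\bar f_n$ be the posterior mean. Then*
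$$E^*\,\Pi_{1,\rho}\big(\|f_\theta-f_0\|_\infty>Cr_n\mid D_n\big)\le Cn^{-2},\qquad E^*\|\bar f_n-f_0\|_\infty\le Cr_n .$$

The rate $r_n$ exceeds the minimax uniform rate by the factor $(\log n)^{2\beta/(2\beta+d)}$. It also bounds the $L^2$ error under every test distribution on $\Omega$, including one that is chosen after training or is singular with respect to the design.

### 2.3 Local contraction without the tilt

**Theorem 2.2.** *Assume A.1–A.3, and let $\rho=0$. Outside a set of networks whose expected posterior mass is at most $Cn^{-2}$, the following holds for all $(x,\beta)$ such that $f_0$ is $\beta$-smooth at $x$. Put $h=(\log^2n/n)^{1/(2\beta+d)}$, and let $Q\ni x$ be a dyadic cube with side length in $[h,2h)$.*

*(i) If $\alpha<1$, then $|Q|^{-1}\int_Q\min\{1,(f_\theta-f_0)^2\}\le Ch^{2\beta}$.*

*(ii) If $\alpha=1$, then the average of $f_\theta-f_0$ over the design points in $Q$ is at most $Ch^\beta$ in absolute value.*

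A global $L^2$ bound allows the whole error to sit in one of the roughly $h^{-d}$ cubes. Part (i) gives the nearly minimax bound in each cube separately. Spatial adaptation is therefore already a property of the sparse prior. The role of the tilt is to exclude errors on sets much smaller than $Q$.

## 3 Local Patching of Sparse Networks

We compare each network with a slightly larger one that is accurate on a given box and essentially unchanged elsewhere.

The argument draws on several earlier ideas. Błasiok et al. (2024) append a small network to improve a predictor on a subgroup. Schmidt-Hieber and Zamolodtchikov (2024) use local perturbations to obtain pointwise rates for least squares over univariate Lipschitz functions. Hoffmann et al. (2015) and Castillo and Ročková (2021) bound posterior mass by mapping bad parameters to better ones. Our treatment of $\alpha<1$ localizes the usual argument for tempered posteriors (Zhang, 2006; Bhattacharya et al., 2019).

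### 3.1 Patching: the prior

Let $J$ be the integer with $2^{-J}\in(h_0/2,h_0]$. From now on, a *dyadic cube* is a closed dyadic subcube of $\Omega$ with side at least $2^{-J}$. A *grid box* is a box $B=\prod_k[l_k,r_k]\subset\Omega$ with nonempty interior whose endpoints are multiples of $2^{-J}$. There are at most $n^2$ grid boxes.

For each grid box, choose $P_B\in\mathcal P$ with $\|f_0-P_B\|_B=\omega(f_0,B)$. Then $\|P_B\|_B\le2R$. Since the sides of $B$ are at least $1/n$, the coefficients of $P_B$ are at most $Cn^m$ in absolute value.

Let $\delta=n^{-4}$, and let $s_B=O(\log n)$ be the least integer with $2^{s_B}\delta\ge n+\|P_B\|_\infty$. Define the gate
$$b_B(x)=2^{s_B}\Big[\sum_{k:\,l_k>0}(l_k+\delta-x_k)_++\sum_{k:\,r_k<1}(x_k-r_k+\delta)_+\Big].$$
For continuous $f$ with $\|f\|_\infty\le n$, the *patch* of $f$ on $B$ is
$$f^B=f+(P_B-f-b_B)_+-(f-P_B-b_B)_+ . \tag{3}$$
It equals $f$ outside $B$, equals $P_B$ where $b_B=0$, and lies between $f$ and $P_B$ everywhere. In particular, $\|f^B\|_\infty\le n$. The patch is used only in the analysis.

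**Lemma 3.1.** *For each grid box $B$ there is an integer $M\le C\log n$ with the following property. Let $\theta$ have $N\le n^2$ units and satisfy $\|f_\theta\|_\infty\le n$. Append units $N+1,\dots,N+M$ drawn from their prior laws. With probability at least $e^{-C\kappa}$, the new output $f'$ satisfies*
$$\|f'\|_\infty\le n,\qquad \|f'-f_\theta^B\|_\infty\le2n^{-3}.$$

No old weight is changed. The cost therefore does not depend on how sensitive the old network is to its parameters.

### 3.2 Patching: the posterior

Write $g=f-f_0$. For a dyadic cube $Q$, let $\mathsf H_Qg$ be the Euclidean projection of the vector $(g(X_i))_{X_i\in Q}$ onto $\{(P(X_i))_{X_i\in Q}:P\in\mathcal P\}$. Define
$$T_B(f)=\max_{\mathcal Q}\sum_{Q\in\mathcal Q}\big(\|\mathsf H_Qg\|_2-\sqrt\kappa\big)_+^2,$$
where $\mathcal Q$ ranges over families of dyadic cubes in $B$ with disjoint interiors. For a sufficiently small constant $c_0>0$, set
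$$S_B(f)=\begin{cases}T_B(f)/2,&\alpha=1,\\[2pt] c_0\,n\int_B\min(1,g^2),&\alpha<1.\end{cases}$$

**Lemma 3.2.** *Assume A.1–A.3. Outside a set of networks whose expected mass under (2) is at most $Cn^{-2}$, the function $f=f_\theta$ satisfies*
$$\rho\,[\Psi(f)-\Psi(f^B)]+S_B(f)\le C\big[\kappa+n|B|\,\omega(f_0,B)^2\big] \tag{4}$$
*for every grid box $B$.*

The size of the network does not appear in (4). For $\rho=0$, the lemma gives Theorem 2.2 at once.

For $\rho>0$ there is a further difficulty. A patch creates oscillation along the boundary of its box, so (4) controls the error inside the box only through the error in a surrounding ring. We remove this dependence by iterating over growing boxes, using the hole-filling technique of Widman (1971) from elliptic regularity theory.

## 4 An Example of Failure Without the Tilt

Take the slab
$$q=\tfrac12\,\mathrm{Unif}[-1,1]+\tfrac12\,\mathrm{Unif}[-n^2,n^2].$$
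Give inclusion probability $(j-i+1)^{-2}$ to the weight from $u_i$ to unit $j$, and inclusion probability $1/2$ to every other parameter. This prior satisfies A.3 with $A=d+3$.

**Theorem 4.1.** *For this prior there is $c_d>0$, depending only on $d$, such that*
$$\Pi_{\alpha,0}\big(\|f_\theta-f_0\|_\infty>0.05\mid D_n\big)\ge c_d$$
*for every $f_0$ satisfying A.2, every $\alpha\in(0,1]$, every $n\ge\max(50,R+1)$, and every data set.*

The conclusions of Theorem 2.2 hold for this prior, yet its posterior is not uniformly consistent at any $f_0$. With $\alpha=1$, any fixed $\rho>0$ restores the nearly minimax uniform rate. Hence the condition $\rho>0$ cannot be removed from Theorem 2.1.

## 5 Conclusion

A sparse deep ReLU posterior with all weights learned can be adaptive and nearly minimax in the supremum norm. The mechanism is that any network can be repaired locally at a cost of $O(\log^2n)$ in log prior mass. This controls local averages of the error, and the oscillation penalty turns that control into a bound at every point.

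The results have limits. The proof uses skip connections and a prior with no fixed bound on depth. We do not decide whether particular untilted priors, such as that of Polson and Ročková (2018), contract uniformly. We also make no claim about the optimal logarithmic factor, faster rates for compositional functions, or efficient sampling from (2).

## A Supplementary Material

### A.1 Preliminaries

**Polynomials.** All norms on $\mathcal P$ are equivalent, and $\mathcal P$ is invariant under affine changes of variable. Hence, if $V\subset V'$ are boxes and each side of $V'$ is at most nine times the corresponding side of $V$, then
$$\|P\|_{V'}\le C\|P\|_V\qquad\text{for all }P\in\mathcal P. \tag{5}$$

**The bandwidth.** Call $s$ *admissible* for $f$ at $y$ if it satisfies the inequality in (1). By monotonicity and the continuity of $f$, the admissible values form a closed interval. If $s$ is admissible at $y$ and $s>|y-y'|$, then $s-|y-y'|$ is admissible at $y'$. Thus $h_f$ is 1-Lipschitz. Also, $\Psi\le\kappa h_0^{-d}=n$.

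Suppose that $\|f'-f\|_\infty\le2n^{-3}$ and that $s$ is admissible for $f$ at $y$. For $s'=(1-n^{-2})s$,
$$\sqrt{ns'^d}\;\omega(f',U(y,s'))\le(1-n^{-2})^{1/2}\sqrt\kappa+2n^{-5/2}\le\sqrt\kappa .$$
Therefore $h_{f'}\ge(1-n^{-2})h_f$, and
$$\Psi(f')\le\Psi(f)+1. \tag{6}$$

**A good event.** For $V\subset\Omega$, define the likelihood ratio
$$\Lambda_V(f)=\exp\sum_{X_i\in V}\big\{\varepsilon_ig(X_i)-g(X_i)^2/2\big\},\qquad g=f-f_0 .$$
Let $\mathcal E$ be the event on which the following four statements hold.

- **(E1)** For every dyadic cube $Q$ and every $P\in\mathcal P$,
$$cn|Q|\,\|P\|_Q^2\le\sum_{X_i\in Q}P(X_i)^2\le Cn|Q|\,\|P\|_Q^2 .$$
- **(E2)** No coordinate of any $X_i$ is within $\delta$ of a multiple of $2^{-J}$.
- **(E3)** For every dyadic cube $Q$, the projected noise satisfies $\|\mathsf H_Q\varepsilon\|_2\le\sqrt\kappa$.
- **(E4)** We have $\sum_i\varepsilon_i^2\le2n$, and for every grid box $B$,
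$$\log\Lambda_B(P_B)\ge-\kappa-\sum_{X_i\in B}(P_B-f_0)(X_i)^2 .$$

We claim that $\mathcal E$ fails with probability at most $Cn^{-2}$.

For (E1) we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $K$. If the expected sum has its spectrum in $[\mu_1,\mu_2]$, then the sum has its spectrum in $[\mu_1/2,2\mu_2]$, except with probability $2re^{-\mu_1/(8K)}$.

Apply this to $\sum_i\mathbf 1\{X_i\in Q\}\phi(X_i)\phi(X_i)^\top$, where $\phi$ is an orthonormal basis of $\mathcal P$ for the uniform law on $Q$. We may take $K\le C$, $\mu_1=n|Q|/A\ge c\kappa$ and $\mu_2=An|Q|$. By norm equivalence and a union bound, (E1) fails with probability at most $Cn^2e^{-c\kappa}$.

Statement (E2) fails with probability at most $Cn2^J\delta\le Cn^{-2}$. Given the design, (E3) and (E4) follow from Gaussian and chi-square tail bounds, with failure probability at most $Cn^2e^{-c\kappa}$. This proves the claim.

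On $\mathcal E$, the number $n_B$ of design points in any grid box lies between $cn|B|$ and $Cn|B|$.

### A.2 Proof of Lemma 3.1

We first construct one suitable extension. Its units read only $1$, $x$, the running output, and other new units.

Let $\tau(u)=2u_+-4(u-1/2)_+$. The construction in Proposition 2 of Yarotsky (2017) gives
$$\Big|u^2-u+\sum_{k=1}^s4^{-k}\tau^{\circ k}(u)\Big|\le4^{-s-1},\qquad u\in[0,1].$$
Combine this with $uv=2((u+v)/2)^2-u^2/2-v^2/2$, clipping to $[0,1]$ after each product. For any fixed $K$, every monomial of degree less than $m$ is then approximated on $\Omega$ within $n^{-K}$. This uses $O(\log n)$ units and $O(\log n)$ nonzero weights, and the weights entering each unit have bounded $\ell_1$ norm.

All weights can be kept in $[-1,1]$. A bounded weight on a nonnegative quantity is realized by making boundedly many copies of that quantity. A factor $2^s$ is realized by $s$ doubling steps $(u,u')\mapsto(u+u',u+u')$, started from two copies.

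With $O(\log n)$ further units we therefore obtain both $b_B$ and a function $\tilde P$ with $\|\tilde P-P_B\|_\infty\le n^{-4}$. Each is a linear combination of boundedly many units, with coefficients in $[-1,1]$.

Let $f=f_\theta$. Next compute
$$v_1=(\tilde P-f-b_B)_+,\quad v_2=(f-\tilde P-b_B)_+,\quad v_3=f_+,\quad v_4=(-f)_+ .$$
All new units so far have output weight zero, so the running output that they read is still $f$. Finally, append four units that copy $v_1,\dots,v_4$, with output weights $1-n^{-4}$, $-(1-n^{-4})$, $-n^{-4}$ and $n^{-4}$. The output becomes
$$f^\circ=(1-n^{-4})(f+v_1-v_2).$$
Soft thresholding is 1-Lipschitz, so $\|f+v_1-v_2-f^B\|_\infty\le n^{-4}$. Consequently,
$$\|f^\circ\|_\infty\le n-n^{-3}+n^{-4},\qquad\|f^\circ-f^B\|_\infty\le n^{-3}+n^{-4}.$$

The construction has $M\le C\log n$ units and at most $C\log n$ nonzero parameters, and it does not depend on the old weights. Perturb each nonzero parameter by at most $\zeta\le1/n$, and keep the other parameters at zero. Each unit still has bounded $\ell_1$ norm. By induction over the units, all new values are at most $nC^M=n^{O(1)}$, and each changes by at most $\zeta n^{O(1)}$. With $\zeta=n^{-C}$, the output changes by at most $n^{-4}$, and both required inequalities hold.

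By A.3 and $N\le n^2$, each nonzero parameter falls within $\zeta$ of its target with probability at least $n^{-C}$. The prescribed zeros of one unit occur with probability at least $e^{-2A}$. The product of these probabilities is at least $e^{-C\log^2n}$. ∎

### A.3 Proof of Lemma 3.2

Write the posterior as $Z^{-1}\Lambda_\Omega(f)^\alpha e^{-\rho\Psi(f)}\mathbf 1\{\|f\|_\infty\le n\}\,\pi(d\theta)$, with $f=f_\theta$.

**Step 1: very large networks.** The function $f=0$ has $\pi$-probability at least $1/4$. On $\mathcal E$ we have $\Lambda_\Omega(0)\ge e^{-Cn}$, and $\Lambda_\Omega(f)\le e^{n}$ for all $f$. Hence, on $\mathcal E$, the posterior mass of $\{N>n^2\}$ is at most $e^{Cn}2^{-n^2}$.

**Step 2: conditioning.** Fix a grid box $B$, and put $t_B=K[\kappa+n|B|\,\omega(f_0,B)^2]$ for a large constant $K$. Let $\mathcal A$ be the set of $\theta$ with $N\le n^2$ and $\|f\|_\infty\le n$ for which the left side of (4) exceeds $t_B$.

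Let $\mathcal F$ be the $\sigma$-field generated by the set $\{i:X_i\in B\}$ and the observations outside $B$. If $\alpha=1$, include all covariates in $\mathcal F$ as well. In both cases $\mathcal A$ is determined by $\mathcal F$. We claim that, for each fixed $f$,
$$E^*\big[\Lambda_B(f)^\alpha\,\mathbf 1_{\mathcal E}\mid\mathcal F\big]\le e^{-S_B(f)}. \tag{7}$$

Suppose first that $\alpha=1$. We may assume (E2), so cubes with disjoint interiors share no design point. Let $\mathcal Q$ attain the maximum in $T_B(f)$. Weighting by $\Lambda_B(f)$ shifts the noise in $B$ by $g$. By (E3), the left side of (7) is at most
$$\prod_{Q\in\mathcal Q}\Pr\big(\|\mathsf H_Q(\varepsilon+g)\|_2\le\sqrt\kappa\ \big|\ \mathcal F\big).$$
Projecting on the direction of $\mathsf H_Qg$ bounds each factor by $\exp\{-(\|\mathsf H_Qg\|_2-\sqrt\kappa)_+^2/2\}$. This gives (7).

Suppose next that $\alpha<1$. Given $\mathcal F$, the $n_B$ covariates in $B$ are i.i.d. from the design law conditioned on $B$. Thus
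$$E^*[\Lambda_B(f)^\alpha\mid\mathcal F]=\Big(E\big[e^{-\alpha(1-\alpha)g(X)^2/2}\mid X\in B\big]\Big)^{n_B}\le\exp\Big\{-\frac{c\,n_B}{|B|}\int_B\min(1,g^2)\Big\}.$$
The count $n_B$ is $\mathcal F$-measurable, and $\mathcal E$ implies $n_B\ge cn|B|$. So (7) holds when $c_0$ is small enough.

**Step 3: the denominator.** Define the finite measure
$$\nu(d\theta)=\mathbf 1_{\mathcal A}(\theta)\,\Lambda_{\Omega\setminus B}(f)^\alpha\,e^{-\rho\Psi(f^B)}\,\pi(d\theta).$$
It is determined by $\mathcal F$. On $\mathcal E$, statement (E2) gives $\Lambda_\Omega(f^B)=\Lambda_{\Omega\setminus B}(f)\Lambda_B(P_B)$.

Let $f'$ be an extension of $\theta\in\mathcal A$ as in Lemma 3.1. Then $\Psi(f')\le\Psi(f^B)+1$ by (6). On $\mathcal E$ we also have
$$|\log\Lambda_\Omega(f')-\log\Lambda_\Omega(f^B)|\le2n^{-3}\sum_i(|\varepsilon_i|+n+R)\le1 .$$

An extended network determines $\theta$, by deleting its last $M$ units. Its prior measure is $2^{-M}\pi(d\theta)$ times the law of the appended units. Restricting the integral that defines $Z$ to these extensions, and using (E4), we obtain on $\mathcal E$
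$$Z\ge e^{-C\kappa}\Lambda_B(P_B)^\alpha\,\nu(\mathcal A)\ge e^{-C[\kappa+n|B|\omega(f_0,B)^2]}\,\nu(\mathcal A). \tag{8}$$
The constant $C$ here does not depend on $K$.

**Step 4: the numerator.** We have
$$Z\,\Pi_{\alpha,\rho}(\mathcal A\mid D_n)=\int\Lambda_B(f)^\alpha\,e^{-\rho[\Psi(f)-\Psi(f^B)]}\,\nu(d\theta).$$
If $\nu(\mathcal A)=0$, this vanishes. Otherwise, multiply by $\mathbf 1_{\mathcal E}$ and take the conditional expectation given $\mathcal F$. By Tonelli's theorem, (7) and the definition of $\mathcal A$, the result is at most $e^{-t_B}\nu(\mathcal A)$.

The unknown quantity $\nu(\mathcal A)$ cancels against (8). For $K$ large enough, this leaves
$$E^*[\mathbf 1_{\mathcal E}\,\Pi_{\alpha,\rho}(\mathcal A\mid D_n)]\le e^{-\kappa}.$$
Sum over the at most $n^2$ grid boxes. Adding the bound from Step 1 and the probability that $\mathcal E$ fails proves the lemma. ∎

### A.4 Proof of Theorem 2.1 and Corollary 2.1

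Suppose that (E1) holds and that $f=f_\theta$ satisfies (4) for all grid boxes. The rest of the argument is deterministic.

Let $f_0$ be $\beta$-smooth at $x$, and fix any $h\in[h_0,1]$. The function $H=\min(h_f,h)$ is 1-Lipschitz and takes values in $[h_0,h]$. With $g=f-f_0$, define
$$e(y)=\kappa H(y)^{-d}+n\|g\|_{U(y,H(y))}^2\,\mathbf 1\{H(y)>h_0\},\qquad U_k=U(x,kh),\qquad E_k=\int_{U_k}e .$$
Steps 1–3 prove that
$$E_1\le Ct,\qquad\text{where }\ t=\kappa\big[1+\log(1+h_f(x)/h)\big]+nh^{2\beta+d}. \tag{9}$$

Fix an integer $k\ge1$. Let $B$ be the smallest grid box containing $U_{k+2}$, so that $B\subset U_{k+3}$. Then $\omega(f_0,B)\le C(kh)^\beta$ and $\|P_B-P_x\|_B\le C(kh)^\beta$. By (5),
$$\|f_0-P_B\|_{U_{k+5}}\le C(kh)^\beta. \tag{10}$$

**Step 1: the effect of the patch on $\Psi$.** We treat three regions.

*The interior, $y\in U_k$.* The gate vanishes on $U_{k+1}$, so $f^B=P_B$ on $U(y,h)$. Hence $h_{f^B}(y)\ge h$, and
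$$h_f(y)^{-d}-h_{f^B}(y)^{-d}\ge H(y)^{-d}-2h^{-d}.$$

*The ring, $y\in U_{k+4}\setminus U_k$.* We claim that
$$\kappa\,h_{f^B}(y)^{-d}\le2e(y)+Cn(kh)^{2\beta}.$$
This is immediate if $H(y)=h_0$, because $h_{f^B}\ge h_0$. Otherwise put $\Delta=\|f-P_B\|_{U(y,H(y))}$. Since $|f^B-P_B|\le|f-P_B|$, every $s\le H(y)$ with $ns^d\Delta^2\le\kappa$ is admissible for $f^B$ at $y$. Thus $\kappa h_{f^B}(y)^{-d}\le\kappa H(y)^{-d}+n\Delta^2$, and (10) gives the claim.

*The exterior, $y\notin U_{k+4}$.* Since $f^B=f$ outside $U_{k+3}$,
$$h_{f^B}(y)\ge\min\{h_f(y),\ |y-x|-(k+3)h\}.$$
Also $h_f(y)\le h_f(x)+|y-x|$. Put $v=h_f(x)/h$ and substitute $u=|y-x|/h$. This gives
$$\int_{\Omega\setminus U_{k+4}}\big(h_{f^B}^{-d}-h_f^{-d}\big)\le C\int_{k+4}^\infty u^{d-1}\big[(u-k-3)^{-d}-(u+v)^{-d}\big]\,du .$$
The range $u\le2(k+4)$ contributes at most $Ck^d$. Beyond that range, the integrand is at most $C\min\{u^{-1},(k+3+v)u^{-2}\}$, which contributes at most $C[1+\log(1+v)]$.

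Adding the three regions, we get
$$\Psi(f)-\Psi(f^B)\ge\int_{U_k}\kappa H^{-d}-2(E_{k+4}-E_k)-Ck^{2m+d}t .$$
Since $\rho>0$, inequality (4) now yields
$$\int_{U_k}\kappa H^{-d}+T_B(f)\le C(E_{k+4}-E_k)+Ck^{2m+d}t. \tag{11}$$

**Step 2: the left side of (11) controls $E_k$.** Let $\mathcal W$ consist of the maximal dyadic cubes $Q$ whose side length $\ell_Q$ satisfies $\ell_Q\le\min_QH$. Because $H\ge2^{-J}$, these cubes cover $\Omega$, and their interiors are disjoint.

If $Q\in\mathcal W$ has a parent, the parent contains a point where $H<2\ell_Q$. The Lipschitz property then gives
$$\ell_Q\le H(y)\le4\ell_Q\qquad\text{for }y\in Q .$$
The same bounds hold trivially if $Q=\Omega$. Thus $Q\subset U(y,H(y))$, and (5) applies to this pair of boxes. The cubes of $\mathcal W$ that meet $U_k$ lie in $U_{k+1}\subset B$.

Take $Q\in\mathcal W$ and $y\in Q\cap U_k$ with $H(y)>h_0$. Then $H(y)$ is admissible for $f$ at $y$. Subtract $P_x$ from a best polynomial approximation of $f$ on $U(y,H(y))$. This gives $P\in\mathcal P$ with
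$$\|g-P\|_{U(y,H(y))}\le\xi,\qquad\text{where }\ \xi=\sqrt{\kappa/(nH(y)^d)}+C(kh)^\beta .$$
The projection $\mathsf H_Q$ fixes polynomials, so (E1) implies
$$\sqrt{cn|Q|}\,\|P\|_Q\le\|\mathsf H_QP\|_2\le\|\mathsf H_Qg\|_2+C\sqrt{n|Q|}\,\xi .$$
By (5), it follows that $n\|g\|^2_{U(y,H(y))}\le Cn\xi^2+C|Q|^{-1}\|\mathsf H_Qg\|_2^2$. Since $|Q|^{-1}\le4^dH(y)^{-d}$, we conclude that
$$e(y)\le C\Big[\kappa H(y)^{-d}+n(kh)^{2\beta}+|Q|^{-1}\big(\|\mathsf H_Qg\|_2-\sqrt\kappa\big)_+^2\Big].$$
This also holds when $H(y)=h_0$. Integration over $U_k$ gives
$$E_k\le C\Big[\int_{U_k}\kappa H^{-d}+T_B(f)+k^{2m+d}t\Big]. \tag{12}$$

**Step 3: hole filling.** By (11) and (12), there is a constant $C_1$, independent of $k$, such that
$$E_k\le C_1(E_{k+4}-E_k)+C_1k^{2m+d}t .$$
With $\vartheta=C_1/(1+C_1)<1$, this implies $E_k\le\vartheta E_{k+4}+k^{2m+d}t$. The sequence $(E_k)$ is bounded by $\int_\Omega e<\infty$. Iteration therefore gives
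$$E_1\le t\sum_{i\ge0}\vartheta^i(1+4i)^{2m+d}\le Ct,$$
which is (9).

**Step 4: the choice of $h$.** Put
$$h_1=(\kappa/n)^{1/(2\beta+d)},\qquad h_2=(\kappa\log n/n)^{1/(2\beta+d)},$$
and let $h$ be the point of $[h_1,h_2]$ closest to $h_f(x)$.

Since $h\ge h_1$, we have $\kappa\le nh^{2\beta+d}$. If $h_f(x)>h$, then $h=h_2$, and $\kappa\log(1+1/h)\le C\kappa\log n=Cnh^{2\beta+d}$. In every case, (9) gives
$$E_1\le Cnh^{2\beta+d}. \tag{13}$$

We next show that $H(x)\ge ch$. If $h_f(x)\ge h_1$, then $H(x)=h$. Otherwise $h=h_1$, and (13) reads $E_1\le C\kappa$. The window $U_1$ contains a cube of side $h/2$ with a vertex at $x$. As $H$ is 1-Lipschitz,
$$C\ge\int_{U_1}H^{-d}\ge\int_0^{h/2}\frac{d\,r^{d-1}}{(H(x)+r)^d}\,dr\ge d\,2^{-d}\log\frac h{2H(x)} .$$
So $H(x)\ge ch$ in this case too.

Because $\beta\ge\beta_0$, the ratio $h_1/h_0$ tends to infinity uniformly in $\beta$. Hence $H(x)>2h_0$ for large $n$. For $y\in U(x,H(x)/2)$, we then have $H(y)\ge H(x)/2>h_0$ and $x\in U(y,H(y))$, so $e(y)\ge n\,g(x)^2$. This window lies in $U_1$ and has volume at least $ch^d$. By (13),
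$$g(x)^2\le Ch^{2\beta}\le Ch_2^{2\beta}.$$
Neither (E1) nor (4) depends on the choice of $x$ or $\beta$. Together with Lemma 3.2, this proves Theorem 2.1.

The first claim of Corollary 2.1 is immediate. For the second, the posterior is supported on $\{\|f_\theta\|_\infty\le n\}$, so
$$E^*\|\bar f_n-f_0\|_\infty\le Cr_n+C(n+R)n^{-2}\le Cr_n .\qquad∎$$

### A.5 Proof of Theorem 2.2

Since $h\ge h_0$, the cube $Q$ is a grid box. We have $\omega(f_0,Q)\le Ch^\beta$ and $\kappa=nh^{2\beta+d}$. Inequality (4) with $B=Q$ and $\rho=0$ therefore gives $S_Q(f)\le Cn|Q|h^{2\beta}$. For $\alpha<1$, this is (i).

For $\alpha=1$, take $\mathcal Q=\{Q\}$ in the definition of $T_Q$. This gives $\|\mathsf H_Qg\|_2\le C\sqrt{n|Q|}\,h^\beta$. Constants belong to $\mathcal P$, so the average in (ii) is at most $\|\mathsf H_Qg\|_2/\sqrt{n_Q}$ in absolute value. On $\mathcal E$ we have $n_Q\ge cn|Q|$, which proves (ii). ∎

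### A.6 Proof of Theorem 4.1

Append to an arbitrary network the four units
$$v_1=(wx_1-b_1)_+,\quad v_2=(b_2-W_2v_1)_+,\quad v_3=(b_3-W_3v_1)_+,\quad v_4=(c_2v_2-c_3v_3)_+,$$
with output weights $0,0,0,a$ and all other new weights zero. Require
$$w,b_3,c_2,c_3,a\in[0.9,1],\qquad b_1\in[0.2,0.4],\qquad b_2\in[0.4,0.5],$$
$$W_2/n^2\in[0.1,0.18],\qquad W_3/n^2\in[0.9,1].$$

Then $v_4=0$ unless $0<v_1<5n^{-2}$. The unit $v_1$ takes every value in $[0,0.5]$ on $\Omega$. At a point where $v_1=b_3/W_3$, we have $v_3=0$ and $v_2\ge0.2$. Therefore
$$0.16\le\|av_4\|_\infty\le0.5 .$$

For each $w$, the values of $b_1$ for which some design point satisfies $0<v_1<5n^{-2}$ form a set of length at most $5/n\le0.1$. Exclude these values. Then $v_4$ vanishes at every design point.

The slab density is at least $1/4$ on $[-1,1]$ and at least $1/(4n^2)$ on $[-n^2,n^2]$. Each required connection has inclusion probability at least $1/9$. The prescribed zeros of one unit have probability at least $e^{-2(d+3)}$. All the requirements thus hold with prior probability at least some $p_d>0$ that depends only on $d$.

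Let $G=\{\theta:\|f_\theta-f_0\|_\infty\le0.05\}$. Such an extension of $\theta\in G$ has the same likelihood as $\theta$, has supremum norm at most $R+1\le n$, and lies outside $G$. Deleting its last four units recovers $\theta$, and adding four units multiplies the prior probability of $N$ by $1/16$. Hence
$$\Pi_{\alpha,0}(G^c\mid D_n)\ge\frac{p_d}{16}\,\Pi_{\alpha,0}(G\mid D_n).$$
The theorem follows with $c_d=p_d/(16+p_d)$. ∎
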